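# Identifying the Q-Matrix of a Restricted Latent Class Model Without Identity Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Shang (2018) proved that the Q-matrix of a restricted latent class model with binary responses is identifiable if it contains two identity submatrices and the other items distinguish all comparable attribute profiles. We study the same family, with positive class proportions in both the true and the competing model, and show that no identity submatrix is needed. It suffices that, for each ordered pair of attributes, some set of items requiring the first but not the second outnumbers the combined rank deficiency of two further blocks of items. This bound cannot be lowered by one. A version of the condition involves only Q and covers all parameter values, including those at which the class proportions are not identifiable. When two identity submatrices are present, we weaken the second condition of Xu and Shang to one that is necessary and sufficient for monotone G-DINA response probabilities in $(0,1)$. With $K$ attributes, the shortest test whose Q-matrix is identifiable at all parameter values has $2K+(1+o(1))\log_2K$ items. The minimum is $3K+O(\log K)$ for tests without two identity submatrices, and of order $K^2$ for tests without single-attribute items.

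Keywords: Cognitive diagnosis; Q-matrix; strict identifiability; tensor decomposition.

## 1 Introduction

**Diagnostic models and the Q-matrix.** A cognitive diagnosis model explains the answers to $J$ binary items by $K$ unobserved binary attributes. Its Q-matrix records which attributes each item requires, and so gives the attributes their meaning. Because expert judgments about this matrix can be wrong, it is often estimated from responses. Such an estimate is useful only if the response distribution determines the matrix.

**Identifiability issues and related literature.** Building on Xu (2017), Xu and Shang (2018) gave sufficient conditions for a broad family of models in which different items may follow different response rules. They require two single-attribute items for every attribute. They also require the remaining items to distinguish any two comparable profiles.

Later work has relaxed these requirements in three ways. The first narrows the family. Gu and Xu (2021) characterized joint identifiability within the DINA model, where one identity submatrix is needed. Lin and Xu (2026) characterized the identifiable Q-matrices of noiseless Boolean factor models, and gave conditions without single-attribute items for noisy versions such as DINA. In these results each item has only two response probabilities, in the competing model as well as the true one.

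The second way is to prove generic identifiability (Gu and Xu, 2021; Zhang, Wang and Gu, 2026). The exceptional null set may then contain whole submodels, including DINA. The third is to assume that the item parameters separate all latent classes, and to apply the theorem of Kruskal (1977); see Fang, Liu and Ying (2019), Culpepper (2023) and Lee and Gu (2026). For instance, the double triangular condition of Lee and Gu accompanies the assumption that an item distinguishes all configurations of its attributes. The last two approaches recover all $2^K$ latent classes, so they do not apply where these classes are not identifiable.

**Main contributions.** We keep the entire family of Xu and Shang, with positive class proportions, for both the true and the competing model.

Theorem 1 identifies Q without identifying all the latent classes. It allows rank-deficient blocks of items and compensates for each missing dimension with one more item separating a pair of attributes. To our knowledge, it is the first condition on Q that gives identifiability at every parameter value of this family without two identity submatrices. It covers tests with no single-attribute item at all.

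Theorem 2 concerns tests that do contain two identity submatrices. It contains the theorem of Xu and Shang. At monotone G-DINA parameters in $(0,1)$, it says exactly when Q is identifiable.

Theorem 3 gives necessary conditions for identifiability at all parameter values. They show that the constant in Theorem 1 is sharp for every $K\ge2$, and they lead to the test lengths stated in the abstract.

Section 2 describes the models and Section 3 states the results. Section 4 treats estimation, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Q-restricted latent class models

Let $K\ge2$. A subject has profile $\alpha\in\{0,1\}^K$ with probability $p_\alpha$. Given $\alpha$, the responses $R_1,\dots,R_J$ are independent Bernoulli variables with means $\theta_{j,\alpha}$. Write $\theta_\alpha=(\theta_{1,\alpha},\dots,\theta_{J,\alpha})$ and $\Theta=(\theta_{j,\alpha})$. We use $\succeq$ for the coordinatewise order, $e_k$ for a standard basis vector, and $|\alpha|$ for the number of ones in $\alpha$.

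The binary $J\times K$ matrix $Q$ has nonzero rows $q_1,\dots,q_J$. Profile $\alpha$ is *capable* of item $j$ if $\alpha\succeq q_j$. The restriction of Xu and Shang is

$$
\theta_{j,\alpha}=\theta_{j,\mathbf 1}\ \text{ if }\alpha\succeq q_j,\qquad
\theta_{j,\mathbf 0}\le\theta_{j,\alpha}<\theta_{j,\mathbf 1}\ \text{ otherwise.}\tag{1}
$$

We call $(Q,\Theta,\mathbf p)$ *admissible* if (1) holds and every $p_\alpha$ is positive. By (1),

$$
q_{jk}=1\iff\theta_{j,\mathbf 1-e_k}<\theta_{j,\mathbf 1}.\tag{2}
$$

**Example 1 (DINA).** Here $\theta_{j,\alpha}=\theta_{j,\mathbf 0}$ whenever $\alpha\not\succeq q_j$. If $e_k$ is not a row of $Q$, then $\theta_{\mathbf 0}=\theta_{e_k}$, so $p_{\mathbf 0}$ and $p_{e_k}$ cannot be recovered separately.

**Example 2 (Monotone G-DINA).** Call $\Theta$ *regular* if it satisfies (1) and each $\theta_{j,\alpha}$ lies in $(0,1)$, is nondecreasing in $\alpha$, and depends only on the attributes required by item $j$. With probabilities in $(0,1)$, this covers DINA, the reduced RUM and the monotone LCDM. We assume regularity only where stated.

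## 3 Identifiability results

Write $\bar Q\sim Q$ if the matrices agree up to the order of their columns. A *competitor* of an admissible $(Q,\Theta,\mathbf p)$ is an admissible $(\bar Q,\bar\Theta,\bar{\mathbf p})$ with $K$ attributes and the same response distribution.

**Definition 1.** *$Q$ is identifiable at $(\Theta,\mathbf p)$ if every competitor has $\bar Q\sim Q$. It is strictly identifiable if this holds at every admissible $(\Theta,\mathbf p)$.*

Theorem 1 of Xu and Shang (2018) gives identifiability at $(\Theta,\mathbf p)$ under two conditions.

**C1.** After reordering the items, $q_k=q_{K+k}=e_k$ for $k=1,\dots,K$. The remaining rows form a matrix $Q'$.

**C2.** If $\alpha\succeq\alpha'$ and $\alpha\ne\alpha'$, then $\theta_{j,\alpha}\neq\theta_{j,\alpha'}$ for some $j>2K$.

We first dispense with both. Say that item $j$ *separates $k$ from $l$* if $q_{jk}=1$ and $q_{jl}=0$. A matrix has *non-nested columns* if every ordered pair of distinct attributes is separated by some row. This is the subset condition used by Kivva et al. (2021).

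For a set $A$ of items and $x\in\mathbb R^J$, put

$$
v_A(x)=\bigotimes_{j\in A}(1,x_j)^\top,\qquad
\rho(A)=\dim\operatorname{span}\{v_A(\theta_\alpha):\alpha\in\{0,1\}^K\},
$$

with $v_\emptyset=1$. Thus $\rho(A)$ is the rank of the table of conditional response probabilities for $A$. Let $\nu(A)$ be the number of distinct ideal response vectors $(I(\alpha\succeq q_j))_{j\in A}$. It depends only on $Q$, and Lemma 1 below shows that $\rho(A)\ge\nu(A)$.

**S.** For each ordered pair $k\ne l$ there are disjoint item sets $A,B,C$ such that every item in $C$ separates $k$ from $l$ and

$$
|C|>\{2^K-\rho(A)\}+\{2^K-\rho(B)\}.\tag{3}
$$

The sets may depend on $(k,l)$, and $A$ or $B$ may be empty.

**S°.** Condition S holds with $\nu$ in place of $\rho$.

**Theorem 1.** *Let $(Q,\Theta,\mathbf p)$ be admissible and satisfy S. Then $Q$ is identifiable at $(\Theta,\mathbf p)$. After its attributes are relabeled, every competitor also has $\bar\theta_\alpha=\theta_\alpha$ and $\bar p_\alpha=p_\alpha$ for $|\alpha|\ge K-1$. No admissible model with fewer attributes has the same response distribution. In particular, S° implies that $Q$ is strictly identifiable.*

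For sufficiently replicated designs this yields an exact criterion.

**Corollary 1.** *Let $Q_0$ have $2^K-d$ distinct ideal response vectors, and let $Q$ consist of $t\ge2d+3$ copies of $Q_0$. Then $Q$ is strictly identifiable if and only if $Q_0$ has non-nested columns. The copies need not share item parameters.*

**Example 3.** Let $Q_0$ consist of all rows $e_k+e_l$ with $k<l$. The $K+1$ profiles with $|\alpha|\le1$ share one ideal response vector and all others are distinguished, so $d=K$. Each ordered pair is separated by $K-2$ rows. Take five copies of $Q_0$, use two as $A$ and $B$, and choose $C$ from the other three. Condition S° holds when $3(K-2)>2K$, that is, for $K\ge7$. This matrix is strictly identifiable and has no single-attribute item. By Example 1, its class proportions are not identifiable at any DINA parameter value.

**Remark 1.** Under DINA, $\rho(A)=2^K$ only if $A$ contains an identity submatrix. An argument that needs two disjoint blocks of full rank therefore cannot prove strict identifiability beyond C1. Our proof recovers only the $K+1$ profiles in (2). Its algebraic tool is the splitting theorem of Lovitz and Petrov (2023).

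We next ask how much of C2 is needed when C1 holds. The following condition uses a score $f$ on the profiles.

**C2′.** The matrix $Q'$ has no zero column, and there is a nondecreasing $f:\{0,1\}^K\to\mathbb R$ such that

- (i) $f(\alpha)=f(\alpha')$ whenever $\alpha\succeq\alpha'$ and $\theta_{j,\alpha}=\theta_{j,\alpha'}$ for all $j>2K$;
- (ii) for all $k\ne l$, there is an $\alpha$ with $\alpha_k=\alpha_l=0$ and $f(\alpha+e_k)>f(\alpha)$.

**Theorem 2.** *Let $(Q,\Theta,\mathbf p)$ be admissible and satisfy C1.*

*(a) Under C2′, every competitor equals $(Q,\Theta,\mathbf p)$ after its attributes are relabeled.*

*(b) If $\Theta$ is regular, then $Q$ is identifiable at $(\Theta,\mathbf p)$ if and only if C2′ holds. In this case C2′ is equivalent to requiring, for all $k\ne l$, that*

$$
\theta_{j,\alpha+e_k}>\theta_{j,\alpha}\quad\text{for some } j>2K\text{ and some }\alpha\text{ with }\alpha_k=\alpha_l=0.\tag{4}
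$$

**Remark 2.** C2 implies C2′. Comparing $\mathbf 1$ with $\mathbf 1-e_k$ excludes zero columns, and $f(\alpha)=|\alpha|$ is a valid score. Theorem 2 therefore contains Theorem 1 and Corollary 1 of Xu and Shang. The gain can be large. Under DINA, C2 forces a third identity submatrix, whereas (4) asks only that $Q'$ have non-nested columns, which takes about $\log_2K$ rows.

We now turn to necessary conditions. Let $b_k$ be the number of profiles with $\alpha_k=1$ that are capable of at most one item requiring attribute $k$.

**Theorem 3.** *Suppose that $Q$ is strictly identifiable.*

*(a) Every ordered pair of distinct attributes is separated by at least three items.*

*(b) $b_k\le J^2+1$ for every $k$.*

*(c) If all rows not requiring attribute $l$ equal $\mathbf 1-e_l$, then there are at least $2^K-1$ such rows.*

**Example 4 (Sharpness of (3)).** Let $Q_0$ have rows $e_K$ and $e_k+e_K$ for $k<K$. It has $2^{K-1}+1$ ideal response vectors. Let $Q$ consist of $2^K+1$ copies of $Q_0$ and $r$ rows equal to $\mathbf 1-e_K$. With two copies as $A$ and $B$, the right side of (3), computed with $\nu$, is $2^K-2$.

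The other copies separate each pair $(k,l)$ with $l\ne K$ at least $2^K-1$ times. The pairs $(k,K)$ are separated $r$ times. By Theorems 1 and 3(c), $Q$ is strictly identifiable exactly when $r>2^K-2$. Hence, for every $K\ge2$, Theorem 1 becomes false if $>$ is replaced by $\ge$ in (3).

Let $s(K)$ be the least $s$ with $\binom{s}{\lfloor s/2\rfloor}\ge K$, so that $s(K)=(1+o(1))\log_2K$.

**Corollary 2.** *(a) If $K\ge17$ and $J\le3K-5-2\log_2(3K)$, then $Q$ is strictly identifiable if and only if C1 holds and $Q'$ has non-nested columns. For $K\ge24$, the shortest strictly identifiable matrix has exactly $2K+s(K)$ rows.*

*(b) As $K\to\infty$, the shortest strictly identifiable matrix violating C1 has $3K+O(\log K)$ rows.*

*(c) As $K\to\infty$, the shortest strictly identifiable matrix without single-attribute rows has between $K^2/2-O(K\log K)$ and $K^2+O(K\log K)$ rows.*

**Remark 3 (Empty classes).** Positive proportions are part of the model of Xu and Shang, although their Example 4, which motivates completeness, uses a competing model with an empty class. The matrix in that example has nested columns, so it also fails Theorem 3(a). Theorem 2 is unaffected if competitors may have empty classes, since C1 forces their proportions to be positive. Theorem 1 does need positivity. Appendix A.4 shows that, if empty classes are allowed, no matrix violating C1 is strictly identifiable in the family (1). Lin and Xu (2026) allow empty classes within a smaller family, so Theorem 1 does not contain their results.

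## 4 Estimation of the Q-matrix

Under Theorem 1 the parameters may be unidentifiable, so the nonsingular Fisher information assumed in the likelihood theory of Xu and Shang need not be available. Consistent estimation of $Q$ remains possible by a standard sieve argument (compare Dembo and Peres, 1994).

For an integer $t\ge1$, let $\mathcal M_t(\bar Q)$ be the set of response distributions of admissible triples $(\bar Q,\bar\Theta,\bar{\mathbf p})$ in which all $\bar p_\alpha\ge1/t$ and $\bar\theta_{j,\mathbf 1}-\bar\theta_{j,\alpha}\ge1/t$ whenever $\alpha\not\succeq\bar q_j$. Given $N$ independent subjects, find the least $t$ for which some $\mathcal M_t(\bar Q)$ lies within sup-norm distance $N^{-1/3}$ of the empirical distribution. Let $\hat Q$ be any such $\bar Q$, or an arbitrary matrix if no such $t$ exists.

**Proposition 1.** *Fix $J$, $K$ and an admissible triple at which $Q$ is identifiable. For all sufficiently large $N$,*

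$$P(\hat Q\nsim Q)\le2^{J+1}\exp(-2N^{1/3}).$$

We make no claim that this estimator can be computed efficiently.

## 5 Discussion

The Q-matrix can be identifiable at every admissible parameter value even when the class proportions are not. Single-attribute items are therefore not necessary for learning it, but they shorten the test considerably. Without them, the required length rises from order $K$ to order $K^2$.

Our criteria are exact for sufficiently replicated designs, for short tests with $K\ge17$, and for regular parameters under C1. We have not characterized all strictly identifiable matrices, and the sharpness of (3) does not mean that S is necessary. The leading constant in Corollary 2(c) also remains open.

## Appendix: Proofs

Write $v=v_{\{1,\dots,J\}}$. The coordinates of $\sum_\alpha p_\alpha v(\theta_\alpha)$ are the moments $E\prod_{j\in F}R_j$ over item sets $F$. Two models therefore have the same response distribution exactly when

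$$
\sum_\alpha p_\alpha v(\theta_\alpha)-\sum_\beta\bar p_\beta v(\bar\theta_\beta)=0.\tag{5}
$$

Any polynomial in $(x_j)_{j\in A}$ of degree at most one in each variable is a linear functional of $v_A(x)$.

### A.1 Three lemmas

The first lemma is the triangularity argument of Xu (2017) and Gu and Xu (2020).

**Lemma 1.** *Under (1), $\rho(A)\ge\nu(A)$.*

*Proof.* Choose one profile for each distinct set $F=\{j\in A:\alpha\not\succeq q_j\}$. The functional $\prod_{j\in F}(\theta_{j,\mathbf 1}-x_j)$ is nonzero at the profile chosen for $F'$ exactly when $F\subseteq F'$. Ordering the sets by size gives a triangular matrix of order $\nu(A)$ with nonzero diagonal. ∎

A finite multiset of nonzero vectors *splits* if it can be partitioned into two nonempty parts whose spans intersect only in zero.

**Splitting theorem** (Lovitz and Petrov, 2023, Theorem 4). *Consider $n\ge2$ nonzero product tensors $x_{a,1}\otimes\dots\otimes x_{a,m}$, $a=1,\dots,n$, with $m\ge2$. Put $d_i=\dim\operatorname{span}\{x_{a,i}:1\le a\le n\}$. If the tensors span a space of dimension at most $\sum_i(d_i-1)$, then they split.*

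Suppose (5) holds for two admissible models, the second having $\bar K\le K$ attributes. Partition its signed terms into minimal nonempty collections that sum to zero, and call these *groups*. Decompositions of this kind are used by Lovitz and Petrov and, for nonnegative tensors, by Wang and Yuan (2026).

A group consists of a set $E$ of true profiles and a set $\bar E$ of competing profiles. Both are nonempty because the first coordinate of $v$ is one. Call item $j$ *stable* if, within each group, all the values $\theta_{j,\alpha}$ for $\alpha\in E$ and $\bar\theta_{j,\beta}$ for $\beta\in\bar E$ coincide. A stable item takes the same set of values in both models. Comparing maxima gives

$$
\bar\theta_{j,\mathbf 1}=\theta_{j,\mathbf 1}\quad\text{for stable }j.\tag{6}
$$

**Lemma 2.** *For disjoint item sets $A,B,C$, at most $2^{K+1}-\rho(A)-\rho(B)$ items of $C$ are unstable.*

*Proof.* A group cannot split, since both parts would then sum to zero. Its span has dimension at most $|E|+|\bar E|-1$. Regard its terms as product tensors with one factor for $A$, one for $B$, one for each item of $C$, and one for the remaining items. The splitting theorem gives $\sum_i(d_i-1)\le|E|+|\bar E|-2$.

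Let $\rho_E(A)$ be the rank of $\{v_A(\theta_\alpha):\alpha\in E\}$, and let $c_E$ count the items of $C$ that are not constant on the group. Each such item has $d_i=2$, so

$$
\rho_E(A)+\rho_E(B)+c_E\le|E|+|\bar E|.
$$

Sum over the groups. The right sides total $2^K+2^{\bar K}\le2^{K+1}$. On the left, rank is subadditive and every unstable item of $C$ is counted at least once. ∎

**Lemma 3.** *Let $x,y$ agree outside two coordinates $i\ne j$, and let $a,b>0$ and $0<\varepsilon<1$. Obtain $y'$ from $y$ and $x'$ from $x$ by changing only*

$$
y'_i=x_i+\frac{b(y_i-x_i)}{b+\varepsilon a},\qquad x'_j=y_j-\frac{y_j-x_j}{1-\varepsilon}.
$$

*Then $av(x)+bv(y)=(1-\varepsilon)a\,v(x')+(b+\varepsilon a)\,v(y')$. If $x,y$ differ only in coordinate $i$, this holds with $x'=x$.*

*Proof.* It suffices to compare the two weighted sums on the functions $1$, $z_i-x_i$, $y_j-z_j$ and $(z_i-x_i)(y_j-z_j)$ of $z$. Both give $a+b$, $b(y_i-x_i)$, $a(y_j-x_j)$ and $0$, respectively. ∎

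### A.2 Proof of Theorem 1

Consider an admissible model with $\bar K\le K$ attributes satisfying (5), and let $U$ be the set of stable items. The groups, and hence $U$, are fixed before $A,B,C$ are chosen. By S and Lemma 2, every ordered pair of attributes is separated by an item in $U$. The sets

$$U_k=\{j\in U:q_{jk}=1\}$$

are therefore nonempty, and none contains another. Define $\bar U_h$ likewise from $\bar Q$. By (1),

$$
F(\alpha):=\{j\in U:\theta_{j,\alpha}<\theta_{j,\mathbf 1}\}=\bigcup_{k:\alpha_k=0}U_k,
$$

and the analogous set $\bar F(\beta)$ equals $\bigcup_{h:\beta_h=0}\bar U_h$. By stability and (6), $F(\alpha)=\bar F(\beta)$ whenever $\alpha$ and $\beta$ share a group. Thus $F$ and $\bar F$ have the same range.

Fix $k$. Since $U_k=F(\mathbf 1-e_k)$ is in the range of $\bar F$, it contains a nonempty $\bar U_h$. Since $\bar U_h=\bar F(\mathbf 1-e_h)$ is in the range of $F$, it contains some $U_l$. Then $U_l\subseteq\bar U_h\subseteq U_k$, which forces $l=k$ and $\bar U_h=U_k$. Distinct $k$ give distinct $h$. Hence $\bar K=K$, and after relabeling $\bar U_k=U_k$ for all $k$. (Zhang, Wang and Gu (2026) similarly recover columns as minimal sets, after identifying all the classes.)

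Now $F$ and $\bar F$ take the value $\emptyset$ only at $\mathbf 1$, and the value $U_k$ only at $\mathbf 1-e_k$. For $|\alpha|\ge K-1$, the group of $\alpha$ therefore consists of the true profile $\alpha$ and the competing profile $\alpha$. So $p_\alpha v(\theta_\alpha)=\bar p_\alpha v(\bar\theta_\alpha)$. This gives $\bar p_\alpha=p_\alpha$ and $\bar\theta_{j,\alpha}=\theta_{j,\alpha}$ for every item, stable or not. By (2), $\bar Q=Q$.

Finally, Lemma 1 shows that S° implies S at every admissible parameter value. ∎

### A.3 Proof of Theorem 2

**Part (a).** Let $A=\{1,\dots,K\}$ and $B=\{K+1,\dots,2K\}$, and let $C$ contain the other items. Let $X$ and $Y$ have columns $x_\alpha=v_A(\theta_\alpha)$ and $y_\alpha=v_B(\theta_\alpha)$, and put $D=\operatorname{diag}(\mathbf p)$. Use bars for a competitor.

By Lemma 1, $X$ and $Y$ are invertible. Equation (5) gives $XDY^\top=\bar X\bar D\bar Y^\top$, so $\bar X$, $\bar D$ and $\bar Y$ are invertible too. With $G=X^{-1}\bar X$ and $H=Y^{-1}\bar Y$,

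$$
G\bar DH^\top=D.\tag{7}
$$

By Lemma 2, all items in $C$ are stable. Each group satisfies

$$\sum_{\alpha\in E}p_\alpha x_\alpha y_\alpha^\top=\sum_{\beta\in\bar E}\bar p_\beta\bar x_\beta\bar y_\beta^\top.$$

Comparing column spaces shows that $\{x_\alpha\}_{\alpha\in E}$ and $\{\bar x_\beta\}_{\beta\in\bar E}$ have the same span. Hence $|E|=|\bar E|$, and $G_{\alpha\beta}\ne0$ only if $\alpha$ and $\beta$ share a group.

*Step 1: the top profile.* By (6), a true profile in the group of $\beta=\mathbf 1$ is capable of every item in $C$. As $Q'$ has no zero column, it equals $\mathbf 1$. This group thus has one profile on each side, and $\bar\theta_{j,\mathbf 1}=\theta_{j,\mathbf 1}$ for all $j$.

*Step 2: the support of $G$.* Define $\varphi(\beta)\in\{0,1\}^K$ by $\varphi(\beta)_k=I(\beta\succeq\bar q_k)$. For $\gamma\in\{0,1\}^K$, let

$$W_\gamma=\operatorname{span}\{v_A(z):z_k=\theta_{k,\mathbf 1}\text{ whenever }\gamma_k=1\}.$$

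This space has dimension $2^{K-|\gamma|}$, so $\{x_\alpha:\alpha\succeq\gamma\}$ is a basis of it. By Step 1, $\bar x_\beta\in W_\gamma$ whenever $\varphi(\beta)\succeq\gamma$. Moreover, the functional $\prod_{k:\varphi(\beta)_k=0}(\theta_{k,\mathbf 1}-z_k)$ is nonzero at $\bar x_\beta$ and vanishes at every $x_\alpha$ with $\alpha$ strictly above $\varphi(\beta)$. Therefore

$$
G_{\alpha\beta}\ne0\ \Rightarrow\ \alpha\succeq\varphi(\beta),\qquad G_{\varphi(\beta),\beta}\ne0.\tag{8}
$$

*Step 3: a matching.* Fix $\gamma$, and suppose the rows $\bar q_k$ with $\gamma_k=1$ together require $m$ attributes. Exactly $2^{K-m}$ profiles satisfy $\varphi(\beta)\succeq\gamma$. Their vectors $\bar x_\beta$ are independent and lie in $W_\gamma$, so $m\ge|\gamma|$. By Hall's marriage theorem, we can relabel the competing attributes so that $\bar q_{kk}=1$ for all $k$. Then $\varphi(\beta)\preceq\beta$.

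*Step 4: summing the score.* Since $\det G\ne0$, there is a bijection $\pi$ of the profiles with $G_{\pi(\beta),\beta}\ne0$ for all $\beta$. By (8), the true profiles $\pi(\beta)\succeq\varphi(\beta)$ both share a group with $\beta$. They therefore have the same response probabilities on $C$, and C2′(i) gives $f(\pi(\beta))=f(\varphi(\beta))$. Consequently

$$\sum_\beta f(\varphi(\beta))=\sum_\beta f(\beta).$$

Since $f(\varphi(\beta))\le f(\beta)$ term by term, equality holds for every $\beta$.

Suppose $\bar q_{kl}=1$ for some $k\le K$ and $l\ne k$. Take $\alpha$ from C2′(ii) and put $\beta=\alpha+e_k$. As $\beta_l=0$, we have $\varphi(\beta)_k=0$, so $\varphi(\beta)\preceq\alpha$. Then $f(\varphi(\beta))\le f(\alpha)<f(\beta)$, a contradiction. Thus $\bar q_k=e_k$ for $k\le K$, and $\varphi(\beta)=\beta$.

*Step 5: conclusion.* Steps 2–4 applied to $B$ show that the rows of $\bar Q$ in $B$ form a permutation matrix. Keeping the labeling chosen for $A$, we obtain a coordinate permutation $\psi$ such that $H_{\alpha\beta}\ne0$ implies $\alpha\succeq\psi(\beta)$.

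By (8), $G_{\alpha\beta}\neq0$ implies $\alpha\succeq\beta$. The inverse $G^{-1}$ is a polynomial in $G$ and has the same property. By (7),

$$H_{\alpha\beta}=(G^{-1})_{\beta\alpha}\,p_\alpha/\bar p_\beta.$$

Hence $H_{\alpha\beta}\ne0$ implies $\beta\succeq\alpha\succeq\psi(\beta)$. Since $|\psi(\beta)|=|\beta|$, this forces $\alpha=\beta$. So $H$ is diagonal, and by (7) so is $G$.

The first rows of $X,\bar X,Y,\bar Y$ consist of ones, which gives $G=H=I$ and $\bar D=D$. The item parameters thus agree on $A\cup B$. They agree on $C$ because $G_{\beta\beta}\ne0$ places the true and competing profiles $\beta$ in one group. Finally, (2) gives $\bar Q=Q$.

**Part (b).** Suppose (4) holds for all pairs. By regularity, $Q'$ has no zero column and $f(\alpha)=\sum_{j>2K}\theta_{j,\alpha}$ satisfies C2′. By part (a), C2′ implies identifiability. It remains to show that identifiability implies (4).

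Suppose (4) fails for $(k,l)$. By regularity, for each $\alpha$ with $\alpha_k=\alpha_l=0$, the vectors $x=\theta_\alpha$ and $y=\theta_{\alpha+e_k}$ differ only in items $i=k$ and $j=K+k$. Apply Lemma 3 to these disjoint pairs, with their class proportions as weights and a common small $\varepsilon$.

For item $K+k$, the probabilities at these $\alpha$, including $\mathbf 0$, fall to a common positive value. So (1) still holds for that item. For item $k$, the probabilities at the profiles $\alpha+e_k$ now lie strictly between $\theta_{k,\mathbf 0}$ and $\theta_{k,\mathbf 1}$. So (1) holds with the new row $e_k+e_l$. This competitor has one more nonzero entry in its Q-matrix, and hence $\bar Q\nsim Q$. ∎

### A.4 Proof of Theorem 3 and Remark 3

The *base model* has uniform $\mathbf p$, with $\theta_{j,\alpha}=3/4$ for capable profiles and $1/2$ for the others. Each construction below changes the number of ones in $Q$, so it gives $\bar Q\nsim Q$.

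**Part (a).** Suppose at most two items separate $k$ from $l$.

*Case 1: some item $i$ separates $k$ from $l$.* Start from the base model. If there is a second such item $j$, set $\theta_{j,\mathbf 0}=1/4$. For each $\alpha\succeq q_i$ with $\alpha_l=0$, the vectors $x=\theta_{\alpha-e_k}$ and $y=\theta_\alpha$ agree outside the separating items. Apply Lemma 3 to these disjoint pairs with small $\varepsilon$. Item $i$ then satisfies (1) with row $q_i+e_l$. For item $j$, only probabilities of incapable profiles change, and only slightly. Its minimum stays at $\mathbf 0$, so (1) persists.

*Case 2: no item separates $k$ from $l$, but some item $i$ requires $k$.* Then $i$ also requires $l$. Take the base model with $\theta_{i,\mathbf 0}=1/4$. For each $\alpha\succeq q_i-e_l$ with $\alpha_l=0$, the vectors $\theta_\alpha$ and $\theta_{\alpha-e_k}$ agree outside item $i$. Their contribution to (5) depends only on their total weight and their weighted mean on item $i$.

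Give $\alpha$ weight $\varepsilon$ and probability $3/4$ on item $i$. Give $\alpha-e_k$ the remaining weight and the probability that preserves the mean. As $\varepsilon\to0$, that probability tends to $3/8$ if $\alpha=e_k$, and to $1/2$ otherwise. For small $\varepsilon$, (1) holds with row $q_i-e_l$.

*Case 3: no item requires $k$.* In the base model, change $\theta_{1,\alpha}$ for $\alpha\succeq q_1$ to $7/8$ if $\alpha_k=1$, and to $5/8$ otherwise. The response distribution is unchanged, and (1) holds with row $q_1+e_k$.

**Part (b).** We first express $v(\mathbf 0)$ as a convex combination of at most $J^2+1$ vectors $v(x)$, where one point $x$ strictly exceeds all the others in every coordinate. Chen and Moitra (2019) use related moment-matching mixtures of quadratic size for a different purpose.

As $v(z\mathbf 1)$ is a polynomial of degree at most $J$ in $z$,

$$
\sum_{i=0}^{J+1}(-1)^{J+1-i}\binom{J+1}{i}v(i\mathbf 1)=0.\tag{9}
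$$

Let $u_t\in\mathbb R^J$ have ones in its first $t$ places and zeros elsewhere, and put $u'_t=u_t-2e_t$. Since $v$ is affine in each coordinate, $2v(iu_{t-1})=v(iu_t)+v(iu'_t)$. Iterating gives

$$
-v(i\mathbf 1)=-2^Jv(\mathbf 0)+\sum_{t=1}^J2^{J-t}v(iu'_t).
$$

Substitute this into each negative term of (9) with $1\le i\le J$, and move all multiples of $v(\mathbf 0)$ to the other side. Then $\lambda v(\mathbf 0)$ equals $v((J+1)\mathbf 1)$ plus a positive combination of at most $J^2$ vectors $v(x)$ with $x\in[-J,J]^J$. The first coordinate shows that $\lambda$ is the sum of the weights, which proves the assertion.

Coordinatewise affine maps act linearly on $v$. The identity therefore survives the map $x\mapsto\frac34\mathbf 1+x/\{8(J+1)\}$. It then represents $v(\frac34\mathbf 1)$ by at most $J^2+1$ points of $[5/8,7/8]^J$, of which $\frac78\mathbf 1$ is strictly largest in every coordinate.

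Now suppose $b_k\ge J^2+2$ and take the base model. For each $\alpha\notin\{e_k,\mathbf 1\}$ counted by $b_k$, the vectors $\theta_\alpha$ and $\theta_{\alpha-e_k}$ differ in at most one coordinate. Merging them at their midpoint preserves the distribution. At most $2^K-J^2$ components remain. They lie in $[1/2,3/4]^J$ and include $\frac12\mathbf 1$ and $\frac34\mathbf 1$.

Replace the component $\frac34\mathbf 1$ by the mixture above. Then split $\frac12\mathbf 1$ into identical copies until there are exactly $2^K$ components. Assign $\frac78\mathbf 1$ to profile $\mathbf 1$, a copy of $\frac12\mathbf 1$ to profile $\mathbf 0$, and the rest arbitrarily. This is a competitor whose Q-matrix consists entirely of ones. By part (a), $Q$ is not that matrix.

**Part (c).** Put $m=2^{K-1}$, and suppose there are $r\le2m-2$ such rows. By part (a), $r\ge1$. Take the base model, but give these $r$ items the common response probability

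$$\tau(\alpha)=\tfrac14+\sum_{k\ne l}2^{-k-1}\alpha_k.$$

On the profiles with $\alpha_l=0$, all other items are constant, and $\tau$ takes distinct values $\tau_1<\dots<\tau_m$ with weights $w_1,\dots,w_m$. These profiles enter (5) only through the moments $\mu_n=\sum_iw_i\tau_i^n$ with $0\le n\le r$.

By Hermite interpolation, the map $(w,\tau)\mapsto(\mu_0,\dots,\mu_{2m-1})$ has nonsingular Jacobian. There is thus a smooth path from the true values along which $\mu_{2m-1}$ decreases at unit rate and all lower moments are fixed. The polynomial

$$g_i(z)=(z-\tau_i)\prod_{h\ne i}(z-\tau_h)^2,$$

formed from the true values, is monic of degree $2m-1$. Differentiating its weighted sum at the start of the path gives $w_i\,g_i'(\tau_i)\,\dot\tau_i=-1$. Since $g_i'(\tau_i)>0$, every $\tau_i$ decreases.

Take a small step along the path, leaving the profiles with $\alpha_l=1$ unchanged. The response distribution is preserved. Each of the $r$ items now has its minimum at $\mathbf 0$ and attains its maximum only at $\mathbf 1$. This is a competitor in which those rows equal $\mathbf 1$. (The construction is in the spirit of Derksen's (2013) proof that Kruskal's inequality is sharp.) ∎

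**The claim in Remark 3.** Suppose attribute $k$ has at most one single-attribute item. Take the base model, with $\theta_{i,\mathbf 0}=1/4$ if there is such an item $i$. Profiles $\mathbf 0$ and $e_k$ merge into one component at $\frac12\mathbf 1$. Adding an empty class at $\frac78\mathbf 1$ and labeling as in part (b) gives a representation with the all-ones matrix. If $Q$ is itself that matrix, part (a) applies. ∎

### A.5 Proofs of the corollaries and Proposition 1

**Corollary 1.** Necessity follows from Theorem 3(a). For sufficiency, take two copies as $A$ and $B$. The other copies separate each ordered pair at least $t-2>2d$ times, so S° holds. ∎

**Corollary 2.** Suppose first that C1 holds. The first $2K$ items separate each ordered pair exactly twice, so Theorem 3(a) requires $Q'$ to have non-nested columns. Conversely, non-nested columns give S°, with the two identity blocks as $A$ and $B$.

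Suppose next that C1 fails. Let $W$ be the set of attributes with at most one single-attribute item, and put $m=|W|\ge1$. The number $L$ of multi-attribute items is at most $J-2(K-m)$. For $k\in W$, define

$$
\omega_k=\sum_{j:\ q_{jk}=1,\ |q_j|\ge2}2^{2-|q_j|}.
$$

Choose $\alpha$ uniformly subject to $\alpha_k=1$. For each item in this sum, the event $\alpha\not\succeq q_j$ is decreasing and has probability $1-2^{1-|q_j|}$. Decreasing events under a product measure are positively correlated (Harris, 1960), and $1-x\ge2^{-2x}$ on $[0,1/2]$. A profile in all these events is counted by $b_k$, so

$$
b_k\ge2^{K-1-\omega_k}.\tag{10}
$$

Each multi-attribute item contributes at most $\min(m,2)$ to $\sum_{k\in W}\omega_k$. Hence some $k\in W$ satisfies

$$
\omega_k\le\min(1,2/m)\,L\le\max(J-2K,0)+4.\tag{11}
$$

(a) For $K\ge17$, the number $K-5-2\log_2(3K)$ is nonnegative. If C1 fails and $J$ is in the stated range, then (10) and (11) give $b_k\ge9K^2>J^2+1$. Theorem 3(b) excludes strict identifiability, which proves the equivalence.

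By Sperner's theorem, the fewest rows in a matrix with $K$ non-nested columns is $s(K)$. Now $s(K)=7$ for $24\le K\le35$, and $s(K)\le2\lceil\log_2K\rceil$ in general. It follows that $s(K)-1\le K-5-2\log_2(3K)$ for all $K\ge24$. The equivalence thus covers every $J<2K+s(K)$, and the minimum is as stated.

For the upper bounds in (b) and (c), let $K\ge4$. Assign the attributes distinct binary words of length $\lceil\log_2K\rceil$, including two complementary pairs. Let $Z$ have one row for each digit and one for its complement. Then $Z$ has non-nested columns, and each of its $2\lceil\log_2K\rceil$ rows contains at least two ones.

(b) The lower bound follows from (a). For the upper bound, let $A$ be an identity block, and let $B$ consist of the rows $e_l$ and $e_1+e_l$ for $l\ge2$. Then $\nu(A)=2^K$ and $\nu(B)=2^K-1$. Adding two copies of $Z$ gives S° with $3K-2+4\lceil\log_2K\rceil$ items. Only one row equals $e_1$, so C1 fails.

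(c) Here $m=K$, so (10), (11) and Theorem 3(b) give $2^{K-1-2J/K}\le J^2+1$. Thus either $J>K^2$ or

$$J\ge\tfrac K2\{K-1-\log_2(K^4+1)\}.$$

For the upper bound, take two copies of the matrix $Q_0$ of Example 3 and $2K+1$ copies of $Z$. This design satisfies S° and has $K^2+O(K\log K)$ rows. ∎

**Proposition 1.** The sets $\mathcal M_t(\bar Q)$ are compact and increase with $t$. The true distribution lies in some $\mathcal M_{t_0}(Q)$. By identifiability, it has distance $\delta>0$ from the finite union $\bigcup_{\bar Q\nsim Q}\mathcal M_{t_0}(\bar Q)$.

Suppose $2N^{-1/3}<\delta$ and the empirical distribution is within $N^{-1/3}$ of the truth. Then the selected $t$ is at most $t_0$, and the triangle inequality gives $\hat Q\sim Q$. Hoeffding's inequality and a union bound over the $2^J$ response patterns give the stated probability. ∎
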